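# A SHORT PROOF OF IDENTIFIABILITY FOR MULTI-OBSERVER HIDDEN MARKOV MODELS WITH A REGULAR OBSERVER AND DISTINCT EMISSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Observers who pool their data can sometimes determine a hidden Markov chain that none of them can determine alone. Nguyen and Roughan gave sufficient conditions for this in stationary models with a fixed number of states. The main conditions are that one observer's model is regular and that some joint output has a different probability in every state.

In this paper we give a short, self-contained proof of their theorem. It needs no change of basis, eigenvectors or tensor decomposition. The key step is that an injective linear map of a finite-dimensional space into itself is onto.

***Index Terms*—** Hidden Markov Models, Multiple Observers, Identifiability, Matrix Algebras

## 1. INTRODUCTION

A distributed attack leaves traces in many networks, and two stages of the attack that look alike in one network may look different in another. If the attack is described by a Hidden Markov Model (HMM), each operator alone may be unable to recover its transition probabilities, even from unlimited data.

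Nguyen and Roughan [1] gave conditions under which the combined observations determine the transition matrix, up to the labels of the states. Their proof transfers a rank condition from one observer to the joint process, and then appeals to an identifiability theorem of Petrie [2], which does most of the work.

There are two established ways to do that work. One constructs a change of basis between any two models that fit the data, and shows that it is a permutation [3–5]. The other applies Kruskal's theorem on three-way arrays [6–8].

In this paper we compare the parameters of the two models directly. We show that the probability of each hidden transition is a linear combination of probabilities of observed words, with the same coefficients in both models. This proves the theorem of [1] in full, using only two of its four conditions.

## 2. HIDDEN MARKOV MODELS

Consider a Markov chain $q_t$ with states $s_1,\dots,s_N$, transition matrix $A=(a_{il})$ and initial distribution $\pi$. As in [1], all chains are stationary: $\pi A=\pi$. Given the chain, the outputs are independent, and state $s_i$ emits the symbol $k$ of a finite alphabet $\mathcal V$ with probability $b_{ik}$. We write $\lambda=\{\pi,A,B\}$ for this HMM, and put

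$$B(k)=\operatorname{diag}\{b_{1k},\dots,b_{Nk}\},\qquad M(k)=AB(k).$$

For a word $w=k_1\cdots k_T$ let $M(w)=M(k_1)\cdots M(k_T)$, the empty word giving $I$. With $e$ the column vector of ones, the probability of observing $w$ is

$$\mathbb P_\lambda(w)=\pi M(w)e. \tag{1}$$

Two HMMs are *equivalent* if they give every word the same probability. We call $\lambda$ *identifiable* if every equivalent $N$-state HMM $\tilde\lambda$ equals $\lambda$ after its states are relabelled. No rank, positivity or distinctness assumption is placed on $\tilde\lambda$.

An $N$-state HMM is *regular* if, for some finite lists of words $w_r$ and $w'_s$, the matrix $Q=\big(\mathbb P_\lambda(w_rw'_s)\big)_{r,s}$ has rank $N$. We need only the following consequence of regularity, which comes from the usual splitting into past and future [3].

**Lemma 1.** *If $\lambda$ is regular, then $A$ is invertible and $\pi_i>0$ for all $i$.*

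*Proof.* Run the stationary process over all integer times. Let $u_i(w)$ be the probability, given $q_0=s_i$, that the outputs ending at time $0$ spell $w$. Let $u'_l(w')$ be the probability, given $q_1=s_l$, that the outputs starting at time $1$ spell $w'$. Take these to be $0$ when the conditioning event is null. By the Markov property,

$$\mathbb P_\lambda(ww')=\sum_{i,l}u_i(w)\,\pi_ia_{il}\,u'_l(w').$$

So every $Q$ has the form $U\operatorname{diag}(\pi)A\,U'$, and it can have rank $N$ only if $\operatorname{diag}(\pi)A$ is invertible. □

## 3. SINGLE OBSERVER HMM

Let $\lambda$ and $\tilde\lambda$ be equivalent $N$-state HMMs. We treat them side by side, as in equivalence tests for probabilistic automata [9, 10]. Define the real vector space of pairs of matrices

$$\mathcal R=\operatorname{span}\big\{(M(w),\tilde M(w)) : w\text{ a word}\big\}.$$

Since $M(w)M(w')=M(ww')$, this space is closed under componentwise multiplication. It contains $(I,I)$, and it contains $(A,\tilde A)$ because $\sum_kM(k)=A$ and $\sum_k\tilde M(k)=\tilde A$. By (1) and linearity,

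$$\pi Xe=\tilde\pi\tilde Xe\qquad\text{for all }(X,\tilde X)\in\mathcal R. \tag{2}$$

Each $M(k)$ combines a transition with an emission. The next lemma separates the two.

**Lemma 2.** *If $A$ and $\tilde A$ are invertible, then $(B(k),\tilde B(k))\in\mathcal R$ for every $k$.*

*Proof.* The linear map $(X,\tilde X)\mapsto(AX,\tilde A\tilde X)$ sends the finite-dimensional space $\mathcal R$ injectively into itself, so it is onto. The only possible preimage of $(M(k),\tilde M(k))$ is $(B(k),\tilde B(k))$. □

Polynomials in the emission matrices now pick out the individual states.

**Lemma 3.** *The equivalent $N$-state HMMs $\lambda$ and $\tilde\lambda$ agree up to relabelling if*

- *$A$ and $\tilde A$ are invertible, and $\pi_i>0$ for all $i$; and*
- *some linear combination $D=\sum_kc_kB(k)$ has distinct diagonal entries $d_1,\dots,d_N$.*

*Proof.* Put $\tilde D=\sum_kc_k\tilde B(k)$. Choose a polynomial $f_i$ that equals $1$ at $d_i$ and $0$ at every other number on the diagonal of $D$ or $\tilde D$. By Lemma 2,

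$$(E_i,\tilde E_i):=\big(f_i(D),f_i(\tilde D)\big)\in\mathcal R.$$

These are the diagonal 0–1 matrices that mark where $d_i$ occurs in $D$ and in $\tilde D$. In particular, $E_i$ marks position $i$ alone.

By (2), $\tilde\pi\tilde E_ie=\pi_i>0$, so each of the $N$ distinct numbers $d_i$ occurs among the $N$ diagonal entries of $\tilde D$. Each therefore occurs exactly once, and we may relabel the states of $\tilde\lambda$ so that $\tilde E_i=E_i$ for all $i$. Applying (2) to $E_i$, $E_iAE_l$ and $E_iB(k)$, each paired with the same expression for $\tilde\lambda$, gives

$$\pi_i=\tilde\pi_i,\qquad \pi_ia_{il}=\tilde\pi_i\tilde a_{il},\qquad \pi_ib_{ik}=\tilde\pi_i\tilde b_{ik}.$$

Dividing by $\pi_i$ gives $A=\tilde A$ and $B=\tilde B$. □

## 4. MULTI-OBSERVER HMM

Now let $m$ observers watch the same chain, with outputs that are independent given the chain. Observer $j$ alone sees the HMM $\lambda^{(j)}=\{\pi,A,B^{(j)}\}$. Together they see the *multi-observer HMM* $\lambda$, which has alphabet $\mathcal V^m$ and emission probabilities

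$$b_{i\mathbf k}=\prod_{j=1}^m b^{(j)}_{ik_j},\qquad \mathbf k=(k_1,\dots,k_m).$$

The following is Theorem 1 of [1], where the conclusion is stated for $A$.

**Theorem 1.** *The multi-observer HMM, and in particular its matrix $A$, is identifiable if*

1. *$\lambda^{(j)}$ is regular for some $j$;*
2. *$A$ is invertible;*
3. *every $b^{(j)}_{ik}$ is positive; and*
4. *for some $\mathbf k\in\mathcal V^m$, the $N$ products $\prod_{j}b^{(j)}_{ik_j}$, $i=1,\dots,N$, are distinct.*

*Proof.* Let $\tilde\lambda$ be an equivalent $N$-state model, and take $j$ from Condition 1. Observer $j$ sees the same word probabilities in both models, so $\lambda^{(j)}$ and $\tilde\lambda^{(j)}$ are both regular. By Lemma 1, $A$ and $\tilde A$ are invertible and all $\pi_i>0$. By Condition 4, Lemma 3 applies over the alphabet $\mathcal V^m$ with $D=B(\mathbf k)$. □

Note that Conditions 2 and 3 were not used. Each $B^{(j)}$ is also determined, since its rows are marginals of the rows of $B$.

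This completes the proof of the main result. With one more use of Lemma 2, we can replace regularity by conditions stated directly on the parameters.

**Theorem 2.** *The multi-observer HMM is identifiable if*

1. *$A$ is invertible and $\pi_i>0$ for all $i$; and*
2. *for any $i\ne l$, rows $i$ and $l$ of some $B^{(j)}$ differ.*

*Proof.* The rows of $B$ are distinct, because they have different marginals. Hence $D=\sum_{\mathbf k}c_{\mathbf k}B(\mathbf k)$ has distinct diagonal entries for any $c$ outside finitely many hyperplanes. By Lemma 3, it suffices to show that $\tilde A$ is invertible in every equivalent $N$-state model $\tilde\lambda$.

Lemma 2, applied to two copies of $\lambda$, shows that $D$ is a linear combination of the $M(w)$. So is each coordinate projection $E_i$, being a polynomial in $D$. Let $F_i$ be the same combination of the $\tilde M(w)$, so that $(E_i,F_i)$ lies in the space $\mathcal R$ of $\lambda$ and $\tilde\lambda$. By (2),

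$$\pi_ia_{il}=\pi E_iAE_le=(\tilde\pi F_i)\,\tilde A\,(F_le).$$

Thus the invertible matrix $\operatorname{diag}(\pi)A$ has the form $U\tilde AU'$, and so $\tilde A$ is invertible. □

For ergodic chains, Theorem 2 is a case of a theorem of Alexandrovich, Holzmann and Leister [8, Theorem 1], which also covers continuous outputs.

## 5. EVALUATION

We compare our argument with the earlier ones, counting the results on which they rely.

The proof in [1] needs Petrie's theorem and a lemma that the joint process is regular. Equations (4) and (5) in the proof of that lemma move $A$ past diagonal matrices with which it need not commute. The lemma is nevertheless true, as one sees by summing out the other observers. We use neither result.

The shortest complete earlier route that we know is through realization theory [3–5]; see also [11, Lemma 5.1]. It runs as follows:

1. Select words that make $Q$ invertible, and factor $Q$ in both models.
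2. Build a change of basis from the factors, and verify that it carries each $M(k)$ to $\tilde M(k)$ and fixes $e$.
3. Deduce that it carries $B(k)=A^{-1}M(k)$ to $\tilde B(k)$.
4. Use uniqueness of eigenvectors to show that it is a scaled permutation, and then remove the scaling.

From this route we keep the rank bound in Lemma 1 and the idea of cancelling $A$. The saving comes from cancelling $A$ inside $\mathcal R$, where (2) already holds. No change of basis then has to be constructed, verified or normalized, and $\pi_ia_{il}$ is simply read from (2).

The tensor route [7, 8] first establishes linear independence of the conditional laws of blocks of outputs. It then invokes Kruskal's theorem [6], and finally recovers $A$ by comparing blocks of different lengths. Our proof of Theorem 2 needs none of these steps. Our last step is closer to Leroux's argument [12], which identifies the law of the sequence of emission parameters. He assumes that mixtures of the emission distributions are identifiable, and Lemma 2 takes the place of that assumption.

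A later paper [13] proposes, as a criterion for identifiability, that the row-wise tensor product of the $B^{(j)}$ and $A$ have full row rank. This cannot supply a proof of Theorem 1. The column blocks of that product sum to $A$, so the criterion holds whenever $A$ is invertible, even if the emissions do not depend on the state and the outputs reveal nothing about $A$.

## 6. CONCLUSION AND FUTURE WORK

We have proved the theorem of Nguyen and Roughan from a rank bound, a dimension count and polynomial interpolation. The same argument shows that a stationary chain with a known number of states, an invertible transition matrix and a positive stationary distribution is identifiable whenever each pair of states has different output distributions for some observer. The proof concerns exact probabilities. Bounding the coefficients that express $E_i$ in terms of the $M(w)$ would be a first step towards error bounds for finite samples.
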